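# Existence and Uniqueness of Equilibria in Bilinearly Coupled Multi-Leader-Follower Games with Nonlinear Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and Fukushima proved that a game with several leaders, bilinearly coupled to one follower, has a unique equilibrium if the leaders' own costs form a strongly monotone game and the follower solves a strictly convex quadratic program with equality constraints only. We extend this theorem in two ways. First, among all followers with a unique response, we determine exactly those for which the conclusion holds for all such leaders with bids in prescribed open convex sets. The criterion consists of a regularity property of the follower's value function and one matrix inequality. Second, we let the follower weight the leaders' payments by independent standard exponential variables that the leaders do not observe. This leaves the Hu–Fukushima game unchanged, but the conclusion now holds for every follower whose response is unique and grows at most polynomially, with inequality constraints and unbounded bids allowed. For three or more leaders, no other independent positive weights of mean one have this property. Without randomness, the electricity market model of Hu and Fukushima may have no equilibrium once quantities must be nonnegative.

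**keywords:** Multi-leader-follower game · variational inequality · monotonicity · inequality constraints · electricity market

**AMS Subject Classification:** 90C33, 91A10, 91A65

## 1 Introduction

In a Nash equilibrium problem (NEP), all players move at once. In a Stackelberg game, a leader moves first and takes account of the reaction that follows. The multi-leader-follower game combines the two: several leaders play a Nash game, and each of them anticipates the lower-level response. Its solutions are called leader-follower (L/F) Nash equilibria. Since the response generally makes the leaders' problems nonconvex, even small games may have no equilibrium [1].

Positive results therefore rely on structure. Sherali [2] and DeMiguel and Xu [3] obtained existence and uniqueness in deterministic and stochastic Cournot markets. Hu and Fukushima [4] considered vector strategies and a bilinear payment between each leader and a single follower, who solves a strictly convex quadratic program with equality constraints. Through a variational inequality (VI), they proved existence and uniqueness under a strong monotonicity assumption on the leaders' remaining costs. They later treated a robust version [5]. Their argument uses the fact that the response is affine, and they note that it does not extend directly to inequality constraints [4, Remark 5.2]. Kulkarni and Shanbhag [6] proved existence for quasi-potential games. Herty, Steffensen and Thünen [7] studied a bound constrained quadratic follower whose response enters the leaders' costs linearly, and proved existence for compact strategy sets and uniqueness for smoothed games. Hori, Tsuyuguchi and Fukuda [8] and Hori, Okuno and Fukuda [9] developed approximation schemes for more general followers.

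With bilinear payments, eliminating the follower yields an aggregative game, where uniqueness is usually derived from monotonicity in the manner of Rosen [10]. Altman et al. [11] and Paccagnan et al. [12] gave sufficient conditions for affine or separable price maps. Closest to our first theorem is the work of Harks [13], who characterized monotonicity and uniqueness in atomic splittable congestion games in terms of the scalar resource costs.

In this paper, we keep the leaders of [4] and remove the restriction on the follower. Theorem 4.1 characterizes the followers with a unique response for which existence and uniqueness hold for all strongly monotone leader data with bids in given open convex sets. The response need not be separable, and its smoothness is a conclusion of the theorem. The criterion covers log-determinant followers with negative definite bids. It also covers arbitrary compact follower problems whose linear costs are sufficiently uncertain relative to the bids. On the other hand, it shows that only affine responses qualify when bids are unrestricted.

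Theorem 4.2 removes this obstruction by changing the information structure. If the follower weights the payments by independent standard exponential variables, then existence and uniqueness hold for every follower with a unique response of polynomial growth, with no bound on the bids. For $N\ge3$ leaders, this characterizes the exponential law among independent positive weights of mean one. Each of the two theorems contains [4, Theorems 4.1 and 4.2].

Section 2 recalls some standard facts, and Section 3 describes the games. The main results are proved in Section 4. Section 5 applies them to an electricity market with nonnegative quantities, and Section 6 gives a deterministic instance of that market with no equilibrium. Section 7 contains closing remarks.

## 2 Preliminaries

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A^\dagger$ is the Moore–Penrose inverse. The convex subdifferential is denoted by $\partial$. The mollification of a function $V$ is $V_\varepsilon(z)=\int V(z+\xi)\varphi_\varepsilon(\xi)\,d\xi$, where $\varphi_\varepsilon$ is a smooth probability density supported in $\{\|\xi\|\le\varepsilon\}$.

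### 2.1 Games with One Follower

Leader $\nu=1,\dots,N$ chooses $x^\nu\in X^\nu\subseteq\mathbb R^{n_\nu}$. We write $x=(x^\nu,x^{-\nu})$ and $X=\prod_\nu X^\nu$. Suppose that the follower's response is unique, and let $\Theta_\nu(x)$ be leader $\nu$'s cost after this response has been substituted. If the follower observes random data that the leaders do not, we require the response to be almost surely unique and let $\Theta_\nu(x)$ be the expected cost.

**Definition 2.1.** *A tuple $x^*\in X$ is an L/F Nash equilibrium if, for each $\nu$, the strategy $x^{*,\nu}$ is a global minimizer of $\Theta_\nu(\cdot,x^{*,-\nu})$ on $X^\nu$.*

### 2.2 Variational Inequalities

The problem VI$(X,F)$ asks for $x^*\in X$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in X$. The map $F$ is monotone, strictly monotone or strongly monotone if, for $x\ne x'$, the product $(F(x)-F(x'))^T(x-x')$ is respectively nonnegative, positive, or at least a fixed positive multiple of $\|x-x'\|^2$. A set-valued map is monotone if all its selections are.

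The first fact below follows from the $C^1$ case by mollification. For the other two, see [14, Theorem 2.3.3 and Proposition 1.4.2].

**Proposition 2.1.** *A locally Lipschitz map on an open convex set is monotone if its Jacobian is positive semidefinite almost everywhere. If it is monotone, its Jacobian is positive semidefinite wherever it exists.*

**Proposition 2.2.** *Let $F$ be continuous on a nonempty closed convex set $X$. Then VI$(X,F)$ has at most one solution if $F$ is strictly monotone, and exactly one if $F$ is strongly monotone.*

**Proposition 2.3.** *If each $X^\nu$ is closed and convex, and each $\Theta_\nu$ is convex and continuously differentiable in $x^\nu$, then the equilibria are the solutions of VI$(X,(\nabla_{x^\nu}\Theta_\nu)_{\nu=1}^N)$.*

## 3 Multi-Leader-Follower Games with Bilinear Coupling

Throughout, $N\ge2$ and $D_\nu\in\mathbb R^{n_\nu\times m}$. We study the following game.

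**Leader $\nu$'s Problem.**
$$\underset{x^\nu}{\text{minimize}}\quad \omega_\nu(x^\nu,x^{-\nu})+(x^\nu)^TD_\nu y\qquad\text{subject to}\quad x^\nu\in X^\nu .$$

**Follower's Problem.**
$$\underset{y}{\text{minimize}}\quad \psi(y)-\sum_{\nu=1}^N(x^\nu)^TD_\nu y\qquad\text{subject to}\quad y\in\mathcal Y .$$

Here $\mathcal Y\subseteq\mathbb R^m$ is closed, and $\psi:\mathcal Y\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. We call $z^\nu=D_\nu^Tx^\nu$ the *bid* of leader $\nu$, and write
$$\mathbf z=(z^1,\dots,z^N),\qquad z=z^1+\dots+z^N .$$
Fix nonempty open convex *bid ranges* $Z^\nu\subseteq\mathbb R^m$, and put $\mathbf Z=\prod_\nu Z^\nu$ and $Z=\sum_\nu Z^\nu$. The follower's value function is
$$V(z)=\sup_{y\in\mathcal Y}\{z^Ty-\psi(y)\}.$$

**Lemma 3.1.** *If the follower has exactly one response $y(z)$ for each $z\in Z$, then $V$ is convex and $C^1$ on $Z$, and $\nabla V=y$.*

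*Proof.* The function $V$ is finite and convex on $Z$, hence continuous. Since $y(z)\in\partial V(z)$, the response is locally bounded. If $z_k\to z$ and $y(z_k)\to\bar y$, lower semicontinuity gives $z^T\bar y-\psi(\bar y)\ge V(z)$, so $\bar y=y(z)$. Thus $y$ is continuous. The claim follows from
$$0\le V(z')-V(z)-y(z)^T(z'-z)\le (y(z')-y(z))^T(z'-z).\qquad\square$$

The reduced costs are therefore
$$\Theta_\nu(x)=\omega_\nu(x)+p_\nu(D_1^Tx^1,\dots,D_N^Tx^N),\tag{1}$$
with the *payments*
$$p_\nu(\mathbf z)=(z^\nu)^T\nabla V(z).\tag{2}$$

We call leader data $(n_\nu,X^\nu,D_\nu,\omega_\nu)_{\nu=1}^N$ *admissible* if each $X^\nu$ is nonempty, closed and convex, $D_\nu^TX^\nu\subseteq Z^\nu$, and each $\omega_\nu$ is $C^1$. Set
$$F_0(x)=(\nabla_{x^\nu}\omega_\nu(x))_{\nu=1}^N .$$

**Definition 3.1.** *Continuous payments $p_\nu:\mathbf Z\to\mathbb R$ have property* (U) *if the game* (1) *has exactly one equilibrium for all admissible data with $F_0$ strongly monotone on $X$.*

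In this terminology, [4, Theorem 4.2] states that (U) holds with $Z^\nu=\mathbb R^m$ when $\psi$ is a strictly convex quadratic and $\mathcal Y$ is an affine set.

We also consider a follower who values the leaders' payments differently. Let $s_1,\dots,s_N$ be independent positive random variables of mean one, observed only by the follower.

**Weighted Follower's Problem.**
$$\underset{y}{\text{minimize}}\quad \psi(y)-\sum_{\nu=1}^Ns_\nu(x^\nu)^TD_\nu y\qquad\text{subject to}\quad y\in\mathcal Y .$$

The leaders' objectives are as before, so their expected costs have the form (1) with
$$p_\nu(\mathbf z)=\mathbb E\Big[(z^\nu)^T\,y\Big(\sum_\mu s_\mu z^\mu\Big)\Big].\tag{3}$$

**Remark 3.1.** If the response is affine, as in [4], then (2) and (3) coincide. Both games are thus extensions of the game in [4].

## 4 Existence and Uniqueness of L/F Nash Equilibrium

We first show that the monotonicity needed for the VI approach is forced by property (U).

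**Lemma 4.1.** *Let $p_\nu:\mathbf Z\to\mathbb R$ be continuous.*

(a) *If* (U) *holds, then each $p_\nu$ is convex in $z^\nu$, and $\mathbf z\mapsto\prod_\nu\partial_{z^\nu}p_\nu(\mathbf z)$ is monotone on $\mathbf Z$.*

(b) *Suppose that $G=(\nabla_{z^\nu}p_\nu)_{\nu=1}^N$ exists and is continuous on $\mathbf Z$. Consider admissible data such that $G$ is monotone on $\prod_\nu D_\nu^TX^\nu$. Then the game has at most one equilibrium if $F_0$ is strictly monotone, and exactly one if $F_0$ is strongly monotone.*

*Proof.* (a) Suppose that, say, $p_1(\cdot,\bar z^{-1})$ is not convex. By continuity, there are a segment $\{a+\tau b:|\tau|\le1\}\subset Z^1$ and $\varepsilon>0$ such that
$$f(\tau)=p_1(a+\tau b,\bar z^{-1})+\varepsilon\tau^2$$
satisfies $2f(0)>f(1)+f(-1)$. Let $\hat f$ be the convex envelope of $f$ on $[-1,1]$. Then $\hat f(0)<f(0)$. Choose $\sigma_0$ with $-\sigma_0\in\partial\hat f(0)$.

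Let leader 1 choose $(1,\tau)\in\{1\}\times[-1,1]$, with $D_1^T=(a,b)$. Let leader 2 choose $(1,\sigma)\in\{1\}\times\mathbb R$, with $D_2^T=(\bar z^2,0)$. Fix the other bids at $\bar z^\nu$ by singleton strategy sets. For
$$\omega_1=\varepsilon\tau^2+\sigma\tau,\qquad \omega_2=\tfrac12(\sigma-\sigma_0)^2-\sigma\tau ,$$
the map $F_0$ is strongly monotone on $X$.

At an equilibrium, $\sigma=\sigma_0+\tau$, and $\tau$ minimizes $t\mapsto f(t)+\sigma t$. The latter implies $\hat f(\tau)=f(\tau)$ and $-\sigma\in\partial\hat f(\tau)$. Monotonicity of $\partial \hat f$ gives $0\le(\sigma_0-\sigma)\tau=-\tau^2$. Hence $\tau=0$, which contradicts $\hat f(0)<f(0)$. So this game has no equilibrium, and convexity is proved.

Next, suppose that $g$ and $g'$ are tuples of partial subgradients at $\mathbf z$ and $\mathbf z'$, and that $d=\mathbf z-\mathbf z'$ and $k=g'-g$ satisfy $d^Tk>0$. The BFGS matrix
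$$B=I-\frac{dd^T}{d^Td}+\frac{kk^T}{d^Tk}$$
is symmetric and positive definite, and $Bd=k$. Take $D_\nu=I$, let $X^\nu$ be the segment from $z^\nu$ to $z'^\nu$, and put
$$\omega_\nu(x)=\tfrac12(x-\mathbf z')^TB(x-\mathbf z')-g'^Tx\quad\text{for all }\nu .$$
Then $F_0$ is strongly monotone, $F_0(\mathbf z)=-g$ and $F_0(\mathbf z')=-g'$. By convexity, both $\mathbf z$ and $\mathbf z'$ are equilibria, contrary to (U).

(b) Let $D=\operatorname{diag}(D_1,\dots,D_N)$. The map
$$\widehat F(x)=(\nabla_{x^\nu}\Theta_\nu(x))_{\nu=1}^N=F_0(x)+DG(D^Tx)$$
inherits strict or strong monotonicity on $X$ from $F_0$. In particular, each $\Theta_\nu$ is convex in $x^\nu$. Apply Propositions 2.2 and 2.3 to VI$(X,\widehat F)$. $\square$

### 4.1 An Exact Criterion

Write $H(z)=\nabla^2V(z)$ when it exists. At a point where $H$ is differentiable, let $T_z[w]$ be its derivative in the direction $w$, and define the symmetric matrices
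$$A_z(w)=(H(z)^\dagger)^{1/2}\,T_z[w]\,(H(z)^\dagger)^{1/2},\qquad A_\nu=A_z(z^\nu).$$
Thus $A_\nu$ is the relative rate at which the follower's sensitivity $H$ changes when leader $\nu$ scales his bid. Our criterion is
$$\sum_{\nu<\mu}(A_\nu-A_\mu)^2\ \preceq\ 4(N+1)I+4\sum_{\nu=1}^NA_\nu .\tag{4}$$

For the payments (2), we have $G_\nu(\mathbf z)=\nabla V(z)+H(z)z^\nu$. By the symmetry of third derivatives, the quadratic form of the Jacobian of $G$ is
$$Q(u^1,\dots,u^N)=u^THu+\sum_\nu(u^\nu)^THu^\nu+\sum_\nu(u^\nu)^TT_z[z^\nu]u,\qquad u=\sum_\nu u^\nu .\tag{5}$$

**Lemma 4.2.** *Suppose that $\ker H$ is constant and that $H$ is differentiable at $z$. Then $Q\ge0$ if and only if* (4) *holds. Moreover, $\sum_\nu A_\nu^2\preceq4I$ implies* (4).

*Proof.* Each $T_z[w]$ vanishes on $\ker H$, so $T_z[z^\nu]=H^{1/2}A_\nu H^{1/2}$. Put $v^\nu=H^{1/2}u^\nu$, $v=\sum_\nu v^\nu$ and $\bar A=\sum_\nu A_\nu$. Then
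$$Q=\|v\|^2-\tfrac14\sum_\nu\|A_\nu v\|^2+\sum_\nu\|v^\nu+\tfrac12A_\nu v\|^2 .$$
For fixed $v$ in the range of $H$, the last sum has the minimum $\|v+\frac12\bar Av\|^2/N$. It is attained when the vectors $v^\nu+\frac12A_\nu v$ are equal, and the corresponding $v^\nu$ lie in the range of $H$. Hence $Q\ge0$ if and only if
$$N\Big(4I-\sum_\nu A_\nu^2\Big)+(2I+\bar A)^2\succeq0,$$
this inequality being automatic on $\ker H$. Both claims follow, since $\sum_{\nu<\mu}(A_\nu-A_\mu)^2=N\sum_\nu A_\nu^2-\bar A^2$. $\square$

**Lemma 4.3.** *Let $V$ be convex and $C^1$ near the closure of an open ball $U$, and let $|\cdot|$ be any norm. Suppose that, for a constant $L$ and all small $\varepsilon$,*
$$\nabla^2V_\varepsilon(z')\preceq e^{L|z'-z|}\,\nabla^2V_\varepsilon(z)\qquad(z,z'\in U).\tag{6}$$
*Then $V$ is $C^2$ on $U$. Its Hessian is Lipschitz, satisfies the same inequality, and has constant kernel on $U$.*

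*Proof.* Fix $u$ and put $\eta_\varepsilon=u^T\nabla^2V_\varepsilon u\ge0$. For a smooth probability density $\chi$ with compact support in $U$, the integrals $\int\eta_\varepsilon\chi=\int V_\varepsilon\,u^T\nabla^2\chi\,u$ are bounded as $\varepsilon\downarrow0$. By (6), the $\eta_\varepsilon$ are uniformly bounded on $U$, and then uniformly Lipschitz. By polarization and the Arzelà–Ascoli theorem, a subsequence of $\nabla^2V_\varepsilon$ converges uniformly. Its limit is the derivative of $\nabla V=\lim\nabla V_\varepsilon$. Inequality (6) passes to the limit and forces the kernel to be constant. $\square$

**Theorem 4.1.** *Let $V$ be convex and $C^1$ on $Z$, as it is for every follower with a unique response on $Z$. For the payments* (2)*, the following are equivalent.*

(a) *Property* (U) *holds.*

(b) *$V$ is $C^2$ on $Z$, and $G$ is monotone on $\mathbf Z$.*

(c) *$V$ is $C^2$ on $Z$, its Hessian $H$ is locally Lipschitz with constant kernel, and* (4) *holds at every $\mathbf z\in\mathbf Z$ such that $H$ is differentiable at $z$.*

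*Under these conditions, admissible data with $F_0$ strictly monotone give at most one equilibrium.*

*Proof.* If (c) holds, then $G$ is locally Lipschitz. Its Jacobian is positive semidefinite almost everywhere by Rademacher's theorem and Lemma 4.2, so (b) follows from Proposition 2.1. By Lemma 4.1(b), statement (b) implies (a) and the final assertion. It remains to derive (c) from (a).

*Step 1: smoothing the game.* Fix $\bar{\mathbf z}\in\mathbf Z$, and choose $r>0$ so that each $Z^\nu$ contains the closed ball of radius $3r$ about $\bar z^\nu$. For $\varepsilon<r$ and $\|z^\nu-\bar z^\nu\|<2r$, define
$$p_\nu^\varepsilon(\mathbf z)=\int p_\nu(z^1+\xi,z^{-1})\,\varphi_\varepsilon(\xi)\,d\xi .$$
Then
$$p_1^\varepsilon=(z^1)^T\nabla V_\varepsilon(z)+h_\varepsilon(z),\qquad p_\nu^\varepsilon=(z^\nu)^T\nabla V_\varepsilon(z)\quad(\nu\ge2),$$
where $h_\varepsilon(z)=\int\xi^T\nabla V(z+\xi)\varphi_\varepsilon(\xi)\,d\xi$ is smooth and depends only on the sum $z$.

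Let $p_\nu'$ denote the one-sided directional derivative in the variable $z^\nu$. Lemma 4.1(a) gives
$$\sum_\nu\big[p_\nu'(\mathbf z;d^\nu)+p_\nu'(\mathbf z+\mathbf d;-d^\nu)\big]\le0\qquad(\mathbf z,\ \mathbf z+\mathbf d\in\mathbf Z).$$
By monotone convergence of convex difference quotients, the $p_\nu^\varepsilon$ satisfy the same inequality. Their partial gradients therefore form a smooth monotone map. With $Q_\varepsilon$ denoting the form (5) for $V_\varepsilon$, we obtain
$$Q_\varepsilon(u^1,\dots,u^N)+(u^1)^T\nabla^2h_\varepsilon(z)u\ge0 .$$
Fix $u$, put $\eta=u^T\nabla^2V_\varepsilon u\ge0$, and take $u^1=tu$, $u^2=(1-t)u$ and $u^\nu=0$ for $\nu>2$. This gives
$$\big(1+t^2+(1-t)^2\big)\eta(z)+\big(tz^1+(1-t)z^2\big)^T\nabla\eta(z)+t\,u^T\nabla^2h_\varepsilon(z)u\ge0 .\tag{7}$$

*Step 2: cancelling the remainder.* Let $\|z-\bar z\|<r$ and $\|e\|\le r$. Apply (7) twice, with the parameters $\pm t$ and the corresponding decompositions
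$$z^1=\bar z^1+(z-\bar z)\pm e,\qquad z^2=\bar z^2\mp e,\qquad z^\nu=\bar z^\nu\quad(\nu>2)$$
of the same point $z$. When the two inequalities are added, the terms containing $h_\varepsilon$ cancel:
$$(4+4t^2)\,\eta(z)+(4te+2\bar z^2)^T\nabla\eta(z)\ge0 .$$
For $t=(1+2\|\bar z^2\|)/(4r)$, every unit vector has the form $4te+2\bar z^2$ with $\|e\|\le r$. Hence $\|\nabla\eta\|\le L\eta$ on the ball $\|z-\bar z\|<r$, where $L=4+4t^2$ is independent of $u$ and $\varepsilon$. Gronwall's inequality yields (6).

*Step 3: conclusion.* By Lemma 4.3, $V$ is $C^2$ on $Z$, and $H$ is locally Lipschitz with locally constant kernel. Since $Z$ is connected, the kernel is constant. By Lemma 4.1(a), $G$ is monotone. It is differentiable at $\mathbf z$ whenever $H$ is differentiable at $z$, so Proposition 2.1 and Lemma 4.2 give (4). $\square$

**Remark 4.1.** For the follower of [4], all $A_\nu$ vanish and (4) is trivial. For $m=1$, $Z^\nu=(0,\infty)$ and smooth $V$, inequality (4) is the monotonicity condition for one resource of a splittable congestion game. That case belongs to the setting of [11, 13], and we claim no novelty for it.

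The first corollary identifies two situations in which the affine case cannot be exceeded.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that $Z^1=Z^2=\mathbb R^m$, or that the follower solves a strictly convex quadratic program over a nonempty polyhedron. Then* (U) *holds if and only if the response is affine on $Z$.*

*Proof.* An affine response satisfies (c). Conversely, assume (c). In the first case, replace $(z^1,z^2)$ by $(z^1+tw,z^2-tw)$. The right side of (4) is unchanged, while $A_1-A_2$ changes by $2tA_z(w)$. Letting $t\to\infty$ gives $A_z(w)=0$. So the locally Lipschitz function $H$ has zero derivative almost everywhere and is constant.

In the second case, the response is piecewise affine. Its continuous derivative $H$ takes finitely many values on a dense subset of the connected set $Z$, and is therefore constant. $\square$

Bids confined to a cone leave room for nonlinear responses, however large the bids are.

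**Corollary 4.2.** *Let every $Z^\nu$ equal an open convex cone $K$, and let $V$ be $C^3$ on $K$ with $H$ positive definite. Suppose that, for a fixed sign $\kappa\in\{-1,1\}$,*
$$\kappa T_z[w]\succeq0,\qquad \kappa T_z[z]\preceq2H(z)\qquad(z,w\in K).$$
*Then* (U) *holds for every $N$.*

*Proof.* The matrices $\kappa A_\nu$ are positive semidefinite, and their sum is at most $2I$. Thus $\sum_\nu A_\nu^2\preceq2\sum_\nu\kappa A_\nu\preceq4I$. Apply Lemma 4.2 and Theorem 4.1. $\square$

For $\kappa=-1$, the sign condition is the negative curvature property of barrier functions [15]. As a nonseparable example, let the follower choose a positive definite matrix $Y$, with
$$\psi(Y)=\operatorname{tr}(CY)-\log\det Y,\qquad C\succeq0,$$
and let the bids be negative definite matrices. The response is $Y=(C-z)^{-1}$. Write $\tilde w=Y^{1/2}wY^{1/2}$. The quadratic forms of $H(z)$ and $T_z[w]$ at $u$ are $\operatorname{tr}\tilde u^2$ and $2\operatorname{tr}(\tilde w\tilde u^2)$. Since $\tilde w\preceq0$ and $\tilde z\succeq-I$, Corollary 4.2 applies.

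The next corollary allows arbitrary constraints, including integrality, when the follower's linear cost is uncertain. Its proof uses a bound of the generalized self-concordance type [16].

**Corollary 4.3.** *Let $\mathcal Y$ be compact, and let the follower minimize $\psi(y)-(z+\xi)^Ty$, where $\xi$ is observed only by the follower. Assume that $\xi$ is integrable and has a positive density $f$ whose logarithm is $L$-Lipschitz for a norm $|\cdot|$. Consider admissible data with $|D_\nu^Tx^\nu|\le R_\nu$ on $X^\nu$, where $R_\nu>0$ and*
$$L^2\sum_\nu R_\nu^2\le4 .\tag{8}$$
*If $F_0$ is strongly monotone, then there is exactly one L/F Nash equilibrium. No larger constant in* (8) *is valid for all $N$.*

*Proof.* Let $V^0$ be the value function without noise. It is convex and Lipschitz, and every response is a subgradient of it. Hence the response is almost surely unique, and its expectation is the gradient of the convex $C^1$ function $V(z)=\mathbb EV^0(z+\xi)$. The expected payments thus have the form (2).

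For each $w$, the function
$$e^{L|w|}V(z)-V(z+w)=\int V^0(z+\xi)\big[e^{L|w|}f(\xi)-f(\xi-w)\big]\,d\xi$$
is convex in $z$, because the bracket is nonnegative. Mollification gives (6) on every ball. By Lemma 4.3, $H$ is locally Lipschitz with constant kernel, and
$$-L|w|I\preceq A_z(w)\preceq L|w|I$$
wherever $H$ is differentiable. So (8) gives $\sum_\nu A_\nu^2\preceq4I$ when $|z^\nu|<R_\nu$ for all $\nu$. By Lemma 4.2 and Theorem 4.1, $G$ is monotone on this product of open balls, and by continuity on its closure. Now apply Lemma 4.1(b).

For sharpness, let $N$ be even, $m=1$, $\mathcal Y=[0,1]$, $Z^\nu=(-R,R)$, $\psi(y)=NRy$ and $f(\xi)=e^{-|\xi|}/2$. Then $L=1$ and $V'(z)=e^{z-NR}/2$ on $Z$, so $A_\nu=z^\nu$. Let half of the bids tend to $R$ and the other half to $-R$. Inequality (4) then requires $N^2R^2\le4(N+1)$. Hence (U) fails whenever $NR^2>4+4/N$. $\square$

For instance, if each of $N$ leaders has bids of order $1/N$, then noise on the scale $N^{-1/2}$ suffices, whatever the compact follower problem is.

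### 4.2 Exponential Weights

By Corollary 4.1, no nonlinear response has property (U) in the unweighted game with unrestricted bids. The weighted game behaves very differently.

**Theorem 4.2.** *Let $Z^\nu=\mathbb R^m$ for all $\nu$, and consider the payments* (3)*, with independent positive weights of mean one.*

(a) *Let the weights be exponentially distributed. Suppose that the follower has a unique response $y(z)$ for every $z\in\mathbb R^m$, and that $\|y(z)\|$ is bounded by a polynomial in $\|z\|$. Then* (U) *holds, and admissible data with $F_0$ strictly monotone give at most one equilibrium.*

(b) *Conversely, let $N\ge3$. If* (U) *holds for every follower with $\mathcal Y=[-1,1]$ and strictly convex quadratic $\psi$, then all the weights are exponentially distributed.*

*Proof.* (a) By Lemma 3.1 and dominated convergence, the function
$$W(\mathbf z)=\mathbb E\,V\Big(\sum_\mu s_\mu z^\mu\Big)$$
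is finite and $C^1$. It is jointly convex, because $V$ is convex.

Fix $\nu$ and the weights $s_\mu$ with $\mu\ne\nu$, and put $\phi(t)=V(tz^\nu+\sum_{\mu\ne\nu}s_\mu z^\mu)$. Then $\phi'(s_\nu)$ is the realized payment of leader $\nu$, and
$$\int_0^\infty\phi'(t)e^{-t}\,dt=\int_0^\infty\phi(t)e^{-t}\,dt-\phi(0).$$
Averaging over the other weights gives
$$p_\nu(\mathbf z)=W(\mathbf z)-W(0,z^{-\nu}).\tag{9}$$
Thus $G=\nabla W$ is continuous and monotone, and Lemma 4.1(b) applies.

(b) The bids are now scalars. We denote their tuple by $a\in\mathbb R^N$ and put $s=(s_1,\dots,s_N)$.

*Step 1: a limiting game.* For $\psi(y)=\delta y^2/2+by$, the response tends to $\operatorname{sgn}(z-b)$ as $\delta\downarrow0$. By Lemma 4.1(a) and bounded convergence, $a_\nu\mathbb E\operatorname{sgn}(s^Ta-b)$ is convex in $a_\nu$. In particular, $t\mapsto t\,\mathbb E\operatorname{sgn}(ts_\nu-1)$ is continuous, so $s_\nu$ has no atoms.

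Now take $b=0$, and put
$$S(a)=\mathbb E\operatorname{sgn}(s^Ta),\qquad p_\nu(a)=a_\nu S(a).$$
By independence, $s^Ta$ has no atoms for $a\neq0$, so $S$ is continuous away from the origin. Each $p_\nu$ is therefore continuous on $\mathbb R^N$ and positively homogeneous of degree one.

Let $\Omega$ be the set on which all the derivatives $G_\nu=\partial p_\nu/\partial a_\nu$ exist. It has full measure and is invariant under positive scaling, and $G$ is homogeneous of degree zero on it. Moreover, $G$ is monotone on $\Omega$. This follows from Lemma 4.1(a), because subgradients of pointwise convergent convex functions converge to the derivative of the limit wherever that derivative exists.

*Step 2: a potential.* For $a,a'\in\Omega$, apply monotonicity to $a$ and $ta'$, and let $t\downarrow0$. This gives $G(a)^Ta\ge G(a')^Ta$. Hence the convex function
$$P(a)=\sup_{a'\in\Omega}G(a')^Ta$$
equals $G(a)^Ta$ on the dense set $\Omega$. It is consequently finite everywhere, and $G(a)\in\partial P(a)$ for $a\in\Omega$.

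It follows that $P-p_\nu$ is constant on almost every line parallel to the $\nu$th axis, and by continuity on every such line. Thus
$$a_\nu S(a)=P(a)-P(0,a^{-\nu})\quad\text{for all }a\text{ and }\nu,\qquad P(0)=0 .\tag{10}$$

*Step 3: identifying the law.* If $a_\nu$ is the only nonzero coordinate of $a$, then $S(a)=\operatorname{sgn}a_\nu$ and $P(a)=|a_\nu|$. If $a_\nu$ and $a_\mu$ are nonzero and distinct, (10) gives
$$S(a)=\frac{P(0,a^{-\mu})-P(0,a^{-\nu})}{a_\nu-a_\mu},$$
and then determines $P(a)$. By induction on the number of nonzero coordinates and by continuity, $S$ is uniquely determined.

Standard exponential weights also satisfy (10), with $P(a)=\mathbb E|s^Ta|$, by the integration by parts used for (9). So $S$ is the same function as for exponential weights.

Let $\tilde s=s/\sum_\nu s_\nu$ and $\mathbf 1=(1,\dots,1)$. Since $S(a-t\mathbf 1)=\mathbb E\operatorname{sgn}(a^T\tilde s-t)$, the Cramér–Wold theorem shows that $\tilde s$ has the same law as for exponential weights. The same then holds for $(s_1/s_3,\,s_2/s_3)$.

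We finish with Kotlarski's argument [17]. The continuous functions $r_\nu(t)=\mathbb E[s_\nu^{it}]/\Gamma(1+it)$ satisfy $r_\nu(0)=1$ and
$$r_1(t)\,r_2(t')\,r_3(-t-t')=1\qquad(t,t'\in\mathbb R).$$
Hence $r_1(t)=r_2(t)=1/r_3(-t)$ and $r_1(t+t')=r_1(t)r_1(t')$. Together with $r_1(-t)=\overline{r_1(t)}$, this gives $r_1(t)=e^{ict}$ for some real $c$. So $s_1$ is distributed as $e^c$ times a standard exponential variable, and $\mathbb Es_1=1$ gives $c=0$. The same argument applies to every index. $\square$

**Remark 4.2.** Part (a) covers every strongly convex $\psi$ on a closed convex set, and every strictly convex $\psi$ on a compact convex set. By Remark 3.1, it contains the theorem of [4]. The coefficients 2 and 1 in the matrix of [4, Lemma 4.1] are the moments $\mathbb Es_\nu^2$ and $\mathbb Es_\nu s_\mu$. For scalar polynomial $V$, identity (9) appears in algebraic form as the potential of the $\Psi$-games of Caragiannis et al. [18], which were introduced to approximate weighted congestion games.

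## 5 An Electricity Market with Nonnegative Quantities

We take the market of [4, Section 5] and add the constraint $q\ge0$ discussed in [4, Remark 5.2]. Firms $\nu=\mathrm I,\mathrm{II}$ submit prices $\rho^\nu\in\mathbb R^M$ for $M$ nodes. An independent system operator (ISO) distributes their fixed outputs $a^\nu$ among the nodes. All parameters are positive.

**Firm $\nu$'s Problem.**
$$\underset{\rho^\nu}{\text{minimize}}\quad\frac12\sum_{i=1}^M\zeta_i^\nu(\rho_i^\nu)^2-(\rho^\nu)^Tq^\nu\qquad\text{subject to}\quad0\le\rho^\nu\le\bar\rho^\nu .$$

**ISO's Problem.**
$$\begin{aligned}\underset{q}{\text{minimize}}\quad&\sum_{i=1}^M\Big[\frac{\beta_i}2(q_i^{\mathrm I}+q_i^{\mathrm{II}})^2-\alpha_i(q_i^{\mathrm I}+q_i^{\mathrm{II}})+\frac{\varepsilon_i}2\Big(\frac{q_i^{\mathrm I}}{a^{\mathrm I}}-\frac{q_i^{\mathrm{II}}}{a^{\mathrm{II}}}\Big)^2\Big]+\sum_\nu(\rho^\nu)^Tq^\nu\\ \text{subject to}\quad&\sum_{i=1}^Mq_i^\nu=a^\nu,\quad q^\nu\ge0,\qquad\nu=\mathrm I,\mathrm{II}.\end{aligned}$$

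**Proposition 5.1.** *The market has exactly one L/F Nash equilibrium in each of the following cases, where the random data are observed only by the ISO.*

(a) *The ISO weights the two terms $(\rho^\nu)^Tq^\nu$ by independent standard exponential variables.*

(b) *The ISO's unit costs for the quantities $q_i^\nu$ are perturbed by independent variables with density $e^{-|t|/b}/(2b)$, where $\sum_\nu\big(\sum_i\bar\rho_i^\nu\big)^2\le4b^2$.*

*Proof.* The bids are $z^{\mathrm I}=(-\rho^{\mathrm I},0)$ and $z^{\mathrm{II}}=(0,-\rho^{\mathrm{II}})$, and $F_0$ is strongly monotone. The ISO minimizes a strictly convex function on a polytope. Part (a) follows from Theorem 4.2. Part (b) follows from Corollary 4.3 with the $\ell_1$ norm and $L=1/b$. $\square$

## 6 A Numerical Example

Corollary 4.1 concerns all coupling matrices at once, so it does not by itself rule out a deterministic theorem for this particular market. The following exact computation does.

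**Proposition 6.1.** *The deterministic market of Section 5 has no L/F Nash equilibrium for $M=2$ and*
$$a^\nu=\bar\rho_i^\nu=1,\quad\alpha=(1,\tfrac52),\quad\beta_i=\tfrac34,\quad\varepsilon_i=\tfrac14,\quad\zeta_i^{\mathrm I}=1,\quad\zeta_i^{\mathrm{II}}=\tfrac{11}2 .$$

*Proof.* Write $q^\nu=(u_\nu,1-u_\nu)$, $\delta_\nu=\rho_2^\nu-\rho_1^\nu\in[-1,1]$ and $\sigma_\nu=\rho_1^\nu+\rho_2^\nu$. Up to terms independent of $u$, the ISO minimizes
$$u_{\mathrm I}^2+u_{\mathrm I}u_{\mathrm{II}}+u_{\mathrm{II}}^2-\delta_{\mathrm I}u_{\mathrm I}-\delta_{\mathrm{II}}u_{\mathrm{II}}$$
on $[0,1]^2$. By the KKT conditions, the upper bounds are inactive, and a firm that plays $\delta$ against $\delta'$ receives
$$u(\delta,\delta')=\max\Big\{0,\ \min\Big\{\frac\delta2,\ \frac{2\delta-\delta'}3\Big\}\Big\}.$$
Up to a constant, the cost of a firm with coefficient $\zeta$ is
$$\frac\zeta4\Big[\Big(\sigma-\frac1\zeta\Big)^2+\Big(\delta-\frac1\zeta\Big)^2\Big]+\delta\,u(\delta,\delta').\tag{11}$$

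Regard (11) as a function of $(\sigma,\delta)\in\mathbb R^2$. It is coercive. Its last term vanishes for $\delta\le0$, is nondecreasing, and is at most $\delta^2/2$. So every global minimizer has $\sigma=1/\zeta$ and $0<\delta\le1/\zeta$. Since $\zeta\ge1$, such points correspond to prices in $[0,1]^2$. The best responses are therefore exactly the unconstrained minimizers of (11).

At an equilibrium we thus have $0<\delta_{\mathrm I}\le1$ and $0<\delta_{\mathrm{II}}\le2/11$. At $\delta=2\delta'>0$, the slope of $u$ drops from $2/3$ to $1/2$. The derivative of (11) in $\delta$ jumps downward there, so this point is not a minimizer. Three cases remain, and in each of them both costs are differentiable.

1. If $\delta_{\mathrm{II}}>2\delta_{\mathrm I}$, stationarity for firm I gives $\delta_{\mathrm I}=1$. Then $\delta_{\mathrm{II}}>2$, which is impossible.
2. If $\delta_{\mathrm I}>2\delta_{\mathrm{II}}$, stationarity gives $\delta_{\mathrm I}=1/3$ and $\delta_{\mathrm{II}}=2/11$. But $1/3<4/11$.
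3. If $\delta_{\mathrm{II}}/2<\delta_{\mathrm I}<2\delta_{\mathrm{II}}$, stationarity gives $11\delta_{\mathrm I}-2\delta_{\mathrm{II}}=3=\frac{49}2\delta_{\mathrm{II}}-2\delta_{\mathrm I}$. Hence $\delta_{\mathrm I}=\frac{53}{26}\delta_{\mathrm{II}}>2\delta_{\mathrm{II}}$, again a contradiction. $\square$

## 7 Conclusions

For followers with a unique response, we have determined exactly when the existence and uniqueness theorem of Hu and Fukushima holds for all leader data with bids in given open convex sets. Its direct deterministic extension to inequality constrained quadratic followers is false, already in the original market model. With independent exponential weights on the payments, the theorem holds for every follower whose response is unique and of polynomial growth. For at least three leaders, no other independent positive weights of mean one achieve this. We have not determined whether other weights do so for two leaders.
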